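# The Exact Almost Sure Rate of Maximum Pseudolikelihood for Lattice Gibbs Fields

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The parameters of a random field model for a texture, or for other spatial data, must usually be learned from one large picture. The likelihood contains a partition function that cannot be computed, and the usual substitute is Besag's pseudolikelihood [2]. Geman and Graffigne [12] proved that, for identifiable homogeneous Markov random fields with finitely many states and finite range, the pseudolikelihood estimate converges with probability one as the picture grows. Their theorem needs neither stationarity nor decay of correlations. It does not say how fast the convergence is.

Much has been added since. Gidas [14] and Comets [5] extended strong consistency to wider classes of models and estimators, the latter by large deviations. Ji and Seymour [18] bounded moderate deviation probabilities. Almost sure upper bounds on fluctuations, with logarithmic or iterated logarithmic factors, are used for model selection by Csiszár and Talata [7] and by Guyon and Yao [16]. Asymptotic normality was studied in [15] and [17], and Comets and Janžura [6] showed that, with a random normalization, it survives phase transition and nonstationarity. Their theorem has been carried to point processes of infinite range [4] and to dense graphs [9]. Finite-sample bounds for Ising models on general graphs are in [8]. These results give limit laws or upper bounds. The exact size of almost sure fluctuations is ordinarily obtained from stationarity and mixing, as in [1], and a Gibbs state need have neither property. We know of no determination of it for the pseudolikelihood estimate under an arbitrary Gibbs state.

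We give one here. We assume an identifiable model with a translation-invariant potential that is linear in the parameter and satisfies the summability condition (2.1). The state space and the range may be infinite, provided a sufficient margin is observed around the sites used. For nested windows of any shape, taken from any one Gibbs state, we decide for every sequence $\varphi_n\uparrow\infty$ whether the studentized error $T_n$ exceeds $\varphi_n$ in norm infinitely often. For $m$ parameters and cubes of side $n$, a consequence is
$$\limsup_{n\to\infty}\frac{|T_n|^2-2\log\log n}{\log\log\log n}=m+2\quad\text{a.s.},$$
at critical points and in nonstationary states as well. Geman and Graffigne also allow arbitrary dependence between successive pictures. For that setting we find the best bound that holds under every dependence.

The proof starts, as in [6, 15, 17], from the conditional centering of the score. We use it to compare the studentized score with a Gaussian vector with *relative* error, even after the field has been reweighted toward a rare event in a smaller window. This comparison takes the place of mixing. The model is described in §2. In §3 we state the theorem and reduce it to five lemmas, which are proved in §4.

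**2. Model and estimator.**

*Random fields.* Let $S=\mathbb Z^d$, with the maximum norm, and let $(\Omega,\rho)$ be a standard Borel probability space. A potential is a translation-invariant family of measurable functions $\Phi_B:\Omega^B\to\mathbb R^m$, indexed by the finite sets $B\subset S$. Writing $\|\cdot\|$ for the supremum norm, we assume
$$\sum_{B\ni0}|B|^2\|\Phi_B\|<\infty.\tag{2.1}$$
For pair interactions, or interactions of any bounded order, this is ordinary absolute summability.

For finite $Q\subset S$, let $\pi_Q^\theta(\cdot|x)$ be the distribution on $\Omega^Q$ whose density with respect to $\rho^Q$ is proportional to $\exp\{\theta\cdot\sum_{B\cap Q\ne\emptyset}\Phi_B\}$, the coordinates outside $Q$ being those of $x$. In particular the local characteristic $\pi_s^\theta$ has density
$$p_s^\theta(x)=\frac{\exp\{\theta\cdot\Psi_s(x)\}}{\int\exp\{\theta\cdot\Psi_s(x)\}\,\rho(dx_s)},\qquad\Psi_s=\sum_{B\ni s}\Phi_B.$$
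Expectation and variance under $\pi_s^\theta$ are written $E_s^\theta$ and $\operatorname{Var}_s^\theta$. The true parameter is $\theta_0$, and it is understood whenever $\theta$ is omitted.

A distribution on $\Omega^S$ is *Gibbs in* $\Lambda$ if its conditional distribution on each finite $Q\subset\Lambda$, given the other coordinates, is $\pi_Q$. When $\Lambda=S$ it is a *Gibbs state*.

*Observations.* For each $n$, the sample $X(n)$ has a distribution that is Gibbs in some set $\Lambda_n$. It is observed on a set $S_n$, and $\tilde X(n)$ denotes the observed picture filled in outside $S_n$ in any measurable way. The estimate uses the sites of a deterministic finite window $W_n\subset\Lambda_n\cap S_n$, whose size $N_n$ is strictly increasing. We make two assumptions.

(W1) For each $R$, the proportion of sites of $W_n$ within distance $R$ of $S\setminus\Lambda_n$ tends to zero.

(W2) For some $\epsilon>0$,
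$$b_n:=\sum_{s\in W_n}\ \sum_{B\ni s,\ B\not\subset S_n}\|\Phi_B\|=O(N_n^{1/2-\epsilon}).$$

In the setting of [12] the range is finite, $S_n$ is a cube, and $W_n=\Lambda_n$ is its interior. Then (W1) holds and $b_n=0$.

For Gibbs states (W1) is vacuous, and (W2) holds whenever $S_n$ is large enough. Suppose, for example, that $\sum_{B\ni0,\,\operatorname{diam}B>k}\|\Phi_B\|=O(k^{-p})$ with $p>d/2$. Then a cube $W_n$ of side $n$ needs only a margin $n^\beta$, with $d/(2p)<\beta<1$.

*Maximum pseudolikelihood.* The estimate $\hat\theta_n$ maximizes $PL_n(\theta)=\prod_{s\in W_n}p_s^\theta(\tilde X(n))$. Put
$$\xi_s^\theta=\Psi_s-E_s^\theta\Psi_s,\qquad\Gamma_{st}^\theta=E_s^\theta[\xi_s^\theta(\xi_t^\theta)^\top],$$
and, for finite $W$,
$$U_W^\theta=\sum_{s\in W}\xi_s^\theta,\qquad H_W^\theta=\sum_{s\in W}\Gamma_{ss}^\theta,\qquad V_W^\theta=\frac12\sum_{s,t\in W}\big(\Gamma_{st}^\theta+(\Gamma_{ts}^\theta)^\top\big).$$
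The gradient of the log pseudolikelihood is $U$ and its Hessian is $-H$. The matrix $V$ is an empirical variance of $U$, of the kind used in [6, 9].

Let $\hat\Sigma_n=H^{-1}VH^{-1}$, evaluated at $W_n$, $\hat\theta_n$ and $\tilde X(n)$. Fix an $r\times m$ matrix $A$ of rank $r\geq1$, and define the studentized error of $A\hat\theta_n$ by
$$T_n=(A\hat\Sigma_nA^\top)^{-1/2}A(\hat\theta_n-\theta_0).$$
The choice $A=I$ gives the whole parameter, and $r=1$ gives a single linear combination.

**3. Rate of convergence.**

DEFINITION. The model is *identifiable* if there is no $u\ne0$ for which $u\cdot\Psi_0$ agrees $\rho^S$-almost everywhere with a function not depending on $x_0$.

For finite $\Omega$ and uniform $\rho$ this is the definition of [12]. Write
$$q(a)=a^{r-2}e^{-a^2/2}.$$

THEOREM (EXACT RATE OF PSEUDOLIKELIHOOD). *Assume (2.1), (W1), (W2) and identifiability. Let $1\le\varphi_n\uparrow\infty$.*

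(a) *With probability one, for all large $n$, the function $\log PL_n$ is strictly concave, it has a unique maximizer, and $cI\le N_n\hat\Sigma_n\le CI$. The constants $c,C>0$ depend only on the model and $\theta_0$.*

(b) *If $\sum q(\varphi_n)<\infty$, then $P(|T_n|>\varphi_n\text{ i.o.})=0$, whatever the dependence between the samples. If the series diverges and the samples are independent, this probability is $1$.*

(c) *Suppose that $X(n)=X$ for all $n$, where $X$ is drawn from any Gibbs state, and that $W_1\subset W_2\subset\cdots$. Then $P(|T_n|>\varphi_n\text{ i.o.})$ is $0$ or $1$ according as*
$$\sum_{n\ge2}\min\Big\{1,\ \varphi_n^2\log\frac{N_n}{N_{n-1}}\Big\}\,q(\varphi_n)\tag{3.1}$$
*converges or diverges.*

(d) *In the setting of* (c), *suppose also that $N_n/N_{n-1}$ is bounded. Then, with probability one, the set of limit points of $T_n/\sqrt{2\log\log N_n}$ is the closed unit ball of $\mathbb R^r$.*

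REMARKS. (1) Parts (a) and (b), with $A=I$, give the three conclusions of the theorem in [12], together with the rate $|\hat\theta_n-\theta_0|=O(\sqrt{\log n/N_n})$ a.s. In the setting of (d), the upper limit of $\sqrt{N_n/\log\log N_n}\,|\hat\theta_n-\theta_0|$ lies between two positive constants that do not depend on the Gibbs state. Convergence of $N_n\hat\Sigma_n$ is neither assumed nor asserted.

(2) For cubes of side $n$, or their interiors, (3.1) converges if and only if $\sum n^{-1}\varphi_n^re^{-\varphi_n^2/2}$ does. This is the form of the classical test for independent summands [10, 11]. For the iterated logarithm along sparse subsequences of such sums, see [19]. Thus, for nested cubes from one Gibbs state and for independent samples respectively,
$$\limsup\frac{|T_n|^2-2\log\log n}{\log\log\log n}=r+2,\qquad\limsup\frac{|T_n|^2-2\log n}{\log\log n}=r\qquad\text{a.s.}$$

(3) We assume that $\Psi$ comes from a potential, so that every $\theta$ describes a random field. This is true of the Ising and texture models in [12], although the theorem there uses compatibility only at $\theta_0$. Some such assumption is needed for the rate. Take $d=1$, spins $\pm1$, $\theta_0=0$ and $\Psi_s=x_s(x_{s+1}-x_{s-1})$. On intervals the score telescopes, and the error is $O(1/n)$.

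PROOF OF THEOREM. In the lemmas, $c$ and $C$ are positive constants depending only on the model, $\theta_0$ and $A$. We write $N=|W|$ and $N'=|W'|$, and these sizes are assumed to exceed a constant of the same kind.

Call $W$ *admissible* if the field is Gibbs in some $\Lambda\supset W$ and at most $N/R$ sites of $W$ are within distance $R$ of $S\setminus\Lambda$. The constant $R$ is fixed in the proof of Lemma 1. By (W1), $W_n$ is admissible for large $n$. Under a Gibbs state every window is admissible.

LEMMA 1. *There is $c_*>0$ such that, for admissible $W$,*
$$P(H_W\ge c_*NI\text{ and }V_W\ge c_*NI)\ge1-Ce^{-c\sqrt N}.$$

On this event we call $W$ *regular*. The bounds $|H_W|,|V_W|\le CN$ always hold; see (4.3). On the compact convex set of pairs of symmetric matrices with $c_*I\le v,h\le CI$, define
$$M(v,h)=(Ah^{-1}vh^{-1}A^\top)^{-1/2}Ah^{-1}.$$
Extend $M$ to a bounded Lipschitz function of all pairs by projecting onto that set. Put
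$$M_W=M(V_W/N,H_W/N),\qquad Z_W=N^{-1/2}M_WU_W,\qquad Z_n=Z_{W_n}(X(n)).$$
When $W$ is regular, $M_WV_WM_W^\top=NI$. Changing one coordinate changes $Z_W$ by at most $CN^{-1/2}$; see (4.4).

LEMMA 2. *Part* (a) *holds. Moreover, for some $\gamma>0$, with probability one $|T_n-Z_n|\le N_n^{-\gamma}$ for all large $n$.*

Let $\zeta$ be standard normal in $\mathbb R^r$, so that $P(|\zeta|>a)\asymp q(a)$ for $a\ge1$. An *$(L,N)$-test function* is a $C^3$ function $f:\mathbb R^r\to(0,1]$ such that
$$|\nabla^jf|\le L^jf\quad(j=1,2,3),\qquad1\le L\le(\log N)^5,\qquad Ef(\zeta)\ge e^{-(\log N)^3}.$$
With $\langle y\rangle=(1+|y|^2)^{1/2}$, the main example is
$$f_a(y)=\big[1+\exp\{-2\langle a\rangle(\langle y\rangle-\langle a\rangle)\}\big]^{-1}.$$
It satisfies $\frac12 1_{|y|\ge a}\le f_a(y)\le\min(1,e^{|y|^2-a^2})$, so integration in polar coordinates gives $Ef_a(\zeta)\asymp q(a)$. It is a $(Ca,N)$-test function for $1\le a\le2\log N$.

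LEMMA 3. *Let $W$ be admissible.*

(a) *For every $(L,N)$-test function $f$, $\ \frac12Ef(\zeta)\le Ef(Z_W)\le2Ef(\zeta)$.*

(b) *For $1\le a\le2\log N$, $\ cq(a)\le P(|Z_W|>a)\le Cq(a)$.*

LEMMA 4. *Under a Gibbs state, let $1\le a\le\log N$, and let $W=W^0\subset\cdots\subset W^k$ satisfy $\log(|W^k|/N)\le a^{-2}$. Then*
$$P\big(\max_i|Z_{W^i}|>a\big)\le Cq(a).$$

LEMMA 5. *Under a Gibbs state, let $W\subset W'$.*

(a) *If $f$ and $f'$ are $(L,N)$- and $(L',N')$-test functions, then*
$$E[f(Z_W)f'(Z_{W'})]\le C\,Ef(\zeta)\,Ef'(\zeta)\exp\{CLL'\sqrt{N/N'}\}.$$

(b) *There is a constant $h_0\in(0,1)$ such that, if $h=(N'-N)/N\le h_0$ and $1\le a\le\log N$, then*
$$P(|Z_W|>a,\ |Z_{W'}|>a)\le Cq(a)e^{-cha^2}.$$

We deduce (b), (c) and (d) from the lemmas, discarding finitely many indices whenever convenient. For large $a$, both $q(a)$ and $a^2q(a)$ decrease, and $q(a\pm1/a)\asymp q(a)$.

*Part* (b). Let $\psi_n=2\sqrt{\log n}$. Then $\sum q(\psi_n)<\infty$, and $\psi_n\le2\sqrt{\log N_n}$.

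In the convergent case, replace $\varphi_n$ by $\min(\varphi_n,\psi_n)$. By Lemma 3(b) and the Borel–Cantelli lemma, $|Z_n|\le\varphi_n-1/\varphi_n$ eventually. In the divergent case, the series still diverges over the indices with $\varphi_n\le\psi_n$. By independence, $|Z_n|>\varphi_n+1/\varphi_n$ for infinitely many of them. Lemma 2 transfers both conclusions to $T_n$.

*Part* (c), *reduction to a subsequence.* Put $\tau_n=\log N_n$. Starting from a large $n_1$, let $n_{i+1}$ be the first $n$ with $\tau_n-\tau_{n_i}>\varphi_{n_i}^{-2}$.

By monotonicity of $a^2q(a)$, the terms of (3.1) with $n_i\le n<n_{i+1}$ add up to at most $2q(\varphi_{n_i})$. By monotonicity of $q$, those with $n_i<n\le n_{i+1}$ add up to at least $q(\varphi_{n_{i+1}})$. So (3.1) converges if and only if $\sum_iq(\varphi_{n_i})$ does.

Comparison with an integral in $\tau$ also shows that
$$\text{(3.1) converges for }\varphi_n=\sqrt{\beta\log\tau_n}\text{ whenever }\beta>2.\tag{3.2}$$

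*The convergent case.* By (3.2) we may replace $\varphi_n$ by $\min(\varphi_n,2\sqrt{\log\tau_n})$ before forming the subsequence. Apply Lemma 4 to the windows with $n_i\le n<n_{i+1}$, taking $a=\varphi_{n_i}-1/\varphi_{n_i}$. The resulting probabilities are summable. By Lemma 2, $|T_n|\le\varphi_n$ eventually.

*The divergent case.* We use two standard facts.

(i) Suppose that $0\le Y_i\le1$, that $\sum EY_i=\infty$, and that the partial sums $G_k$ satisfy $EG_k^2\le C(EG_k)^2+CEG_k$. Then $P(\sum Y_i=\infty)>0$, by the Paley–Zygmund inequality.

(ii) A tail event with positive probability under every Gibbs state has probability one under every Gibbs state. Otherwise, conditioning on its complement would produce a Gibbs state under which it is null (see [13, Chapter 7]).

Let $\alpha_i=\max(\varphi_{n_i},\sqrt{\log i})$. Then $\sum q(\alpha_i)=\infty$. This is clear if $\alpha_i=\varphi_{n_i}$ eventually. If not, monotonicity shows that infinitely many partial sums are at least $c\,i\,q(\sqrt{\log i})$, which tends to infinity.

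The series still diverges over the set $\mathcal I$ of large $i$ with $\alpha_i\le2\sqrt{\log i}$. For $j\in\mathcal I$ and any $i<j$,
$$\Delta_{ij}:=\tau_{n_j}-\tau_{n_i}\ge\frac{j-i}{\alpha_j^2}\ge\frac{j-i}{4\log j}.\tag{3.3}$$
In particular $a_j:=\alpha_j+1/\alpha_j\le\log N_{n_j}$ for large $j\in\mathcal I$.

Let $K$ be a large constant. Finitely many translates of $[0,h_0/2)+K\mathbb Z$ cover the line. We may therefore shrink $\mathcal I$, keeping the series divergent, so that each pair $i<j$ in $\mathcal I$ has $\Delta_{ij}<h_0/2$ or $\Delta_{ij}\ge K-1$. None of these choices depends on the Gibbs state.

For $i\in\mathcal I$ let $F_i=\{|Z_{n_i}|>a_i\}$ and $q_i=q(a_i)$. By Lemma 3, $P(F_i)\asymp q_i$, and $\sum_{\mathcal I}q_i=\infty$. Lemma 5(a), applied to $f_{a_i}$ and $f_{a_j}$, gives for $i<j$
$$P(F_i\cap F_j)\le Cq_iq_j\exp\{Ca_j^2e^{-\Delta_{ij}/2}\}.\tag{3.4}$$
There are three kinds of pairs.

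- If $j>i+(\log i)^3$, then $\Delta_{ij}\ge c(\log j)^2$ by (3.3). The right side of (3.4) is at most $Cq_iq_j$.
- If $j\le i+(\log i)^3$ and $\Delta_{ij}\ge K-1$, then for $K$ large the right side of (3.4) is at most $Cq_ia_j^re^{-a_j^2/4}\le Cq_i\,i^{-1/5}$.
- If $j\le i+(\log i)^3$ and $\Delta_{ij}<h_0/2$, apply Lemma 5(b) with $a=a_i\le a_j$ and $h=e^{\Delta_{ij}}-1$. With (3.3) it gives $P(F_i\cap F_j)\le Cq_ie^{-c(j-i)}$.

For fixed $i$ the last two kinds contribute at most $Cq_i$ in all. By (i), the event
$$\limsup_{i\in\mathcal I}\ \alpha_i(|Z_{n_i}|-\alpha_i)\ge1$$
has positive probability. It is a tail event because $\alpha_iN_{n_i}^{-1/2}\to0$, so by (ii) it has probability one. Lemma 2 now gives $|T_{n_i}|>\alpha_i\ge\varphi_{n_i}$ infinitely often.

*Part* (d). By (c) and (3.2), all limit points lie in the closed unit ball. Fix $v$ with $|v|<1$, and $\eta>0$ with $(1+\eta)|v|^2<1$. Since $\tau_n-\tau_{n-1}$ is bounded, we can choose a new subsequence with $\tau_{n_j}=j^{1+\eta}+O(1)$. Put $a_j=\sqrt{2\log\tau_{n_j}}$ and
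$$g_j(y)=\exp\{-a_j^2(\langle y-a_jv\rangle-1)\}.$$
Integrating over the ball of radius $1/a_j$ about $a_jv$ gives $Eg_j(\zeta)\ge j^{-(1+\eta)|v|^2+o(1)}$. Thus $g_j$ is a $(Ca_j^2,N_{n_j})$-test function, and $\sum Eg_j(\zeta)=\infty$.

For $i<j$, the exponent in Lemma 5(a) is $O(a_j^4e^{-j^\eta/2})$, which is bounded. Lemma 3(a) and fact (i) show that $\sum g_j(Z_{n_j})=\infty$ with positive probability.

If $|Z_{n_j}/a_j-v|\ge\delta>0$ for all large $j$, the terms are at most $\exp(a_j^2-\delta a_j^3)$ and the sum is finite. So with positive probability $v$ is a limit point of $Z_n/\sqrt{2\log\tau_n}$. By (ii) this has probability one. Let $v$ range over a countable dense subset of the open ball and apply Lemma 2. ∎

**4. Proofs of the lemmas.** We first collect two groups of estimates.

*Oscillations.* For $P\subset S$, let $\delta_PF$ be the supremum of the change in $F$ when only coordinates in $P$ are altered. For disjoint $P,P'$, let $\delta_{P,P'}F$ be the supremum of the corresponding mixed second difference.

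Let $J_t(P)$ be the sum of $\|\Phi_B\|$ over the $B\ni t$ that meet $P$. Let $J_t(P,P')$ be the sum over those that meet both $P$ and $P'$. Single sites are written without braces. The function $F=\Psi_t$ satisfies
$$\|F\|\le C,\qquad\delta_PF\le CJ_t(P),\qquad\delta_{P,P'}F\le C\{J_t(P,P')+J_t(P)J_t(P')\}.\tag{4.1}$$
Bounds of this form are preserved by integration against $\rho(dx_t)$. They are also preserved by smooth functions $\phi$ of finitely many such $F$, because
$$\delta_{P,P'}\phi(F)\le C(\delta_{P,P'}F+\delta_PF\,\delta_{P'}F).$$
So (4.1) holds for $p_t^\theta$, $\xi_t^\theta$ and their first derivatives in $\theta$, uniformly for $|\theta-\theta_0|\le1$.

Since $E_s^\theta\xi_s^\theta=0$, in the definition of $\Gamma_{st}^\theta$ we may subtract from $\xi_t^\theta$ its value with $x_s$ frozen at a fixed state. It follows that, for $s\notin P$,
$$|\Gamma_{st}^\theta|+|\nabla_\theta\Gamma_{st}^\theta|\le CJ_t(s),\qquad\delta_P\Gamma_{st}^\theta\le C\{J_t(s,P)+J_t(s)(J_s(P)+J_t(P))\}.\tag{4.2}$$
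Also $\delta_s\Gamma_{st}=0$. By (2.1), the sum of $\delta_w\Gamma_{st}$ over any two of the three sites is at most $C$. The same is true of $\delta_{s,w}\xi_t$, $s\neq w$.

Define $V_{D,D'}=\frac12\sum_{s\in D,t\in D'}(\Gamma_{st}+\Gamma_{ts}^\top)$, so that $V_{D,D}=V_D$ and $V_{D',D}=V_{D,D'}^\top$. Each of $F=U_D,H_D,V_{D,D'}$ then satisfies
$$\|F\|\le C|D|,\qquad\sup_w\delta_wF\le C,\qquad\sum_w\delta_wF\le C|D|.\tag{4.3}$$
Since $M$ is bounded and Lipschitz,
$$\delta_wM_W\le C/N,\qquad\delta_wZ_W\le CN^{-1/2},\qquad\sum_w\delta_wZ_W\le C\sqrt N.\tag{4.4}$$
If $W'$ is the disjoint union of $W$ and $D$, and $h=|D|/N\le2$, then (4.3) also gives
$$|M_{W'}-M_W|\le Ch,\qquad|Z_{W'}-Z_W|\le CN^{-1/2}(|U_D|+h|U_W|).\tag{4.5}$$

*Tilting.* Let the field be Gibbs in $\Lambda$. For $g>0$ with bounded logarithm, let $P_g$ and $E_g$ refer to its distribution reweighted by $g/Eg$. At $s\in\Lambda$, the conditional distribution under $P_g$ has density $g/E_sg$ with respect to $\pi_s$. It is therefore within $C\delta_s\log g$ of $\pi_s$ in total variation. Hence, for bounded $\eta$ and $F$,
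$$|E_g[\eta F]-E_g[E_s(\eta F)]|\le C\|\eta\|\,(\delta_s\log g)\,(E_g|F|+\delta_sF).\tag{4.6}$$

Suppose that $\delta_s\log g\le b$ on a finite set $D\subset\Lambda$. Let $u$ be a unit vector and $\lambda\ge0$. Apply (4.6) with weight $ge^{\lambda u\cdot U_D}$, with $\eta=u\cdot\xi_s$ and $F=1$, and sum over $s\in D$. This gives
$$\frac d{d\lambda}\log E_ge^{\lambda u\cdot U_D}\le C|D|(b+\lambda).$$
Integrating, and using Chernoff's bound in each coordinate, we get
$$P_g(|U_D|>Cb|D|+z)\le Ce^{-cz^2/|D|},\qquad z\ge0.\tag{4.7}$$
This is a weighted form of Chatterjee's argument [3] for conditionally centered sums.

PROOF OF LEMMA 1. Fix a unit vector $u$, and let $Y$ be $u^\top H_Wu$ or $u^\top V_Wu$. Let $g=e^{-\lambda Y}$, where $0\le\lambda\le\varepsilon N^{-1/2}$ and $\varepsilon\le1$ is a small constant. We shall show that
$$E_gY\ge c_1N.\tag{4.8}$$
Integration in $\lambda$ then gives $Ee^{-\lambda Y}\le e^{-c_1\lambda N}$, and so $P(Y<c_1N/2)\le e^{-c_1\varepsilon\sqrt N/2}$. Since $|H_W|,|V_W|\le CN$, a fixed finite net of unit vectors yields the lemma.

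By (4.3), $\delta_s\log g\le C\varepsilon N^{-1/2}$. So under $P_g$ the conditional density on any finite $Q\subset\Lambda$, with respect to $\rho^Q$, lies between $e^{-C|Q|}$ and $e^{C|Q|}$. The same holds for $\pi_Q^\theta$ when $|\theta-\theta_0|\le1$. We call these the density bounds.

*Step 1: the Hessian.* Let $v_s$ be the variance of $u\cdot\Psi_s$ under $\rho(dx_s)$. By identifiability and compactness of the sphere, $\int v_0\,d\rho^S\ge2c_0>0$, uniformly in $u$. By (4.1) there is a cube $Q_0$ centered at the origin with $\delta_{S\setminus Q_0}v_0\le c_0$. Hence $\int v_0\,d\rho^{Q_0}\ge c_0$ for every configuration outside $Q_0$.

The density bounds give $\operatorname{Var}_s^\theta(u\cdot\Psi_s)\ge cv_s$. They also give $E_gv_s\ge c$ whenever $s+Q_0\subset\Lambda$. For $R$ large this proves (4.8) for $H_W$.

*Step 2: sensitivity of the score.* Put $F=u\cdot U_W$. We claim that
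$$\mathcal E:=\sum_{s\in\Lambda}E_g\operatorname{Var}_sF\ge c_3N,\tag{4.9}$$
with $c_3$ independent of $\varepsilon$. For a cube $Q\subset\Lambda$ of side $k$, let
$$d_Q=\inf_x\{\pi_Q^{\theta_0+u}(F|x)-\pi_Q^{\theta_0}(F|x)\}.$$
A site $t\in W\cap Q$ contributes
$$\pi_Q^{\theta_0+u}\Big(\int_0^1\operatorname{Var}_t^{\theta_0+zu}(u\cdot\Psi_t)\,dz\ \Big|\ x\Big)$$
to the difference in braces. This is nonnegative. If $t+Q_0\subset Q$, the argument of Step 1 shows that it is at least a constant $c_2>0$ independent of $k$. A site $t\in W\setminus Q$ contributes at most $C\sum_{s\in Q}J_t(s)$ in absolute value.

Tile $S$ by cubes of side $k$, and let $Q(t)$ be the cube containing $t$. Summing over the cubes that lie in $\Lambda$ and meet $W$, we obtain
$$\sum_Qd_Q\ge c_2\,\#\{t\in W:t+Q_0\subset Q(t)\subset\Lambda\}-C\sum_{t\in W}\sum_{s\notin Q(t)}J_t(s).$$
Shift the tiling uniformly at random. Then $t+Q_0\not\subset Q(t)$ has probability at most $C/k$, and $s\notin Q(t)$ has probability at most $\min(1,d|s-t|/k)$. By dominated convergence we can fix $k$, and then $R\ge k$, so that the right side has mean at least $c_2N/2$.

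Fix a shift attaining this value. At most $N$ cubes occur, so the Cauchy–Schwarz inequality gives $\sum_Q(d_Q^+)^2\ge c_2^2N/4$.

For every configuration outside $Q$, the density bounds and the Efron–Stein inequality give
$$(d_Q^+)^2\le C\operatorname{Var}_{\rho^Q}F\le C\sum_{s\in Q}\int\operatorname{Var}_sF\,d\rho^Q.$$
Using the density bounds once more, $(d_Q^+)^2\le C\sum_{s\in Q}E_g\operatorname{Var}_sF$. This proves (4.9).

*Step 3: the variance.* Let $\eta_s=F-E_sF$ and $G=\sum_{s\in\Lambda}\eta_s$. By (4.3), $\sum_s\|\eta_s\|\le CN$. For $s\ne w$ we have $\delta_w\eta_s\le\delta_{s,w}F+CJ_s(w)\delta_sF$, while $\delta_w\eta_w\le C$. Hence $\delta_wG\le C$, and $|E_s(\eta_sG)|\le C\|\eta_s\|$.

Write $\|\cdot\|_2$ for the norm in $L^2(P_g)$. Summing (4.6) over $s$, for the pairs $(\eta_s,G)$, $(\eta_s,F)$ and $(u\cdot\xi_s,F)$ in turn, gives
$$\begin{aligned}
\|G\|_2^2&\le CN+C\sqrt N\,(\|G\|_2+1),\\
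|E_g[GF]-\mathcal E|&\le C\sqrt N\,(\|F\|_2+1),\\
\big|\,\|F\|_2^2-E_g[u^\top V_Wu]\,\big|&\le C\varepsilon\sqrt N\,(\|F\|_2+1).
\end{aligned}$$
The first line gives $\|G\|_2\le C\sqrt N$. The second, with (4.9) and the Cauchy–Schwarz inequality, gives $\|F\|_2\ge c_4\sqrt N$, where $c_4$ does not depend on $\varepsilon$. For $\varepsilon$ small, the third gives $E_g[u^\top V_Wu]\ge\frac12\|F\|_2^2$. This proves (4.8) for $V_W$. ∎

PROOF OF LEMMA 2. Let $U,H,V$ denote the values at $W_n$, $\theta_0$ and $X(n)$, and write $N=N_n\ge n$. By Lemma 1, (4.7) with $g=1$, and the Borel–Cantelli lemma, with probability one $W_n$ is regular and $|U|\le\sqrt N\log N$ for all large $n$.

Let a tilde denote evaluation at $\tilde X(n)$, and put $P=S\setminus S_n$. Then $\sum_{t\in W_n}J_t(P)=b_n$. By the Cauchy–Schwarz inequality and (2.1),
$$\sum_{s,t\in W_n}J_t(s,P)\le\sum_{t\in W_n}\ \sum_{B\ni t,\ B\not\subset S_n}|B|\,\|\Phi_B\|\le C\sqrt{Nb_n}.$$
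Thus (4.1), (4.2) and (W2) give $|\tilde U^{\theta_0}-U|\le Cb_n$ and, for $|\theta-\theta_0|\le1$,
$$\tilde H^\theta-H=O(b_n+N|\theta-\theta_0|),\qquad\tilde V^\theta-V=O(N^{3/4}+N|\theta-\theta_0|).$$
So $\tilde H^\theta\ge c_*NI/2$ on a fixed ball about $\theta_0$. The null space of $\tilde H^\theta$ does not depend on $\theta$, since the measures $\pi_s^\theta$ are equivalent. Hence $\log PL_n$ is strictly concave everywhere.

Its gradient at $\theta_0$ is $O(\sqrt N\log N)$, so it has a unique maximizer, and $|\hat\theta_n-\theta_0|=O(N^{-1/2}\log N)$. Expanding the equation $\tilde U^{\hat\theta_n}=0$, and using the last display, we find
$$\sqrt N(\hat\theta_n-\theta_0)=\sqrt N H^{-1}U+O\big(N^{-1/2}(b_n+\log^2N)\big),$$
$$N\hat\Sigma_n=NH^{-1}VH^{-1}+O(N^{-1/4}).$$
These give (a), and the bound on $|T_n-Z_n|$ for any $\gamma<\min(\epsilon,1/4)$. ∎

PROOF OF LEMMA 3. This lemma and Lemma 5 rest on the following comparison. Its proof combines Stein's integration by parts, as applied to conditionally centered fields in [6], with the standard Gaussian interpolation.

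PROPOSITION. *Let the field be Gibbs in $W$, and let $W$ be the disjoint union of $D_1$ and $D_2$. Let*
$$Y=N^{-1/2}(M_1U_{D_1}+M_2U_{D_2}),$$
*where the $M_i$ are $r\times m$ matrix functions of the configuration with $\|M_i\|\le C$ and $\delta_sM_i\le C/N$. Suppose that*
$$\mathcal K:=N^{-1}\sum_{i,j}M_iV_{D_i,D_j}M_j^\top$$
*equals $I$ outside an event of probability at most $Ce^{-cN^{1/4}}$.*

*Let $f$ be an $(L,N)$-test function. Let $0<g\le1$ satisfy $\delta_s\log g\le C$, and put $\kappa=N^{-1/2}\sum_{s\in W}\delta_s\log g$. If $e_1,e_2$ are the numbers $E[gf(Y)]$ and $Eg\,Ef(\zeta)$, in either order, then*
$$e_1\le\exp\{C(L\kappa+N^{-1/5})\}\,\big(e_2+Ce^{-cN^{1/4}}\big).$$

PROOF. For $0<\sigma<1$ define
$$f^\sigma(y)=Ef(\sqrt\sigma\,y+\sqrt{1-\sigma}\,\zeta),\qquad\chi(y)=\sigma^{-1/2}E(\nabla f)(\sqrt\sigma\,y+\sqrt{1-\sigma}\,\zeta).$$
The matrix $\nabla\chi$ is symmetric, and $|\nabla^j\chi|\le C\sigma^{-1/2}L^{j+1}f^\sigma$ for $j=0,1,2$. Also $\log f^\sigma$ is $L$-Lipschitz.

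The function $\omega(\sigma)=E[gf^\sigma(Y)]$ extends continuously to $[0,1]$, and its end values are the two numbers to be compared. Gaussian integration by parts gives
$$2\omega'(\sigma)=E\big[g\{Y\cdot\chi(Y)-\operatorname{tr}\nabla\chi(Y)\}\big].\tag{4.10}$$

Write $M_s=M_i$ for $s\in D_i$, and $B_s=gM_s^\top\chi(Y)$. Let $x'$ be $x$ with its coordinate at $s$ replaced by $\alpha$. Because $E_s\xi_s=0$,
$$E[gY\cdot\chi(Y)]=N^{-1/2}\sum_{s\in W}E\int\xi_s(x')\cdot\{B_s(x')-B_s(x)\}\,\pi_s(d\alpha|x).\tag{4.11}$$

Put $\bar U=1+|U_{D_1}|+|U_{D_2}|$, which is at most $CN$. Then
$$Y(x')-Y(x)=N^{-1/2}\sum_{t\in W}M_t(x)\{\xi_t(x')-\xi_t(x)\}+O(N^{-3/2}\bar U(x)).$$
In particular this difference is $O(N^{-1/2})$, so $f^\sigma$ changes by a bounded factor along the segment from $Y(x)$ to $Y(x')$. By Taylor's formula, with unmarked quantities evaluated at $x$,
$$B_s(x')-B_s(x)=N^{-1/2}gM_s^\top\nabla\chi(Y)\sum_{t\in W}M_t\{\xi_t(x')-\xi_t(x)\}+\mathcal R_s,$$
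where
$$|\mathcal R_s|\le C\sigma^{-1/2}gf^\sigma(Y)\Big\{L\,\delta_s\log g+\frac LN+\frac{L^2\bar U}{N^{3/2}}+\frac{L^3}N\Big\}.$$
The four terms come, in order, from the change in $g$, the change in $M_s$, the change in the matrices inside $Y$, and the second-order remainder for $\chi$.

Substitute this in (4.11). Since $\nabla\chi$ is symmetric, the main terms add up to $E[g\operatorname{tr}(\mathcal K\nabla\chi(Y))]$. Thus (4.10) gives
$$|\omega'(\sigma)|\le C\sigma^{-1/2}E\big[gf^\sigma(Y)\{L\kappa+L^3N^{-1/2}+L^2\bar U/N+L^2|\mathcal K-I|\}\big].$$
Both $\bar U/N$ and $\mathcal K$ are bounded. By (4.7) and the hypothesis, $\bar U\le N^{3/4}$ and $\mathcal K=I$ outside an event of probability at most $Ce^{-cN^{1/4}}$. Since $gf^\sigma\le1$ and $L\le(\log N)^5$,
$$|\omega'(\sigma)|\le C\sigma^{-1/2}\{(L\kappa+N^{-1/5})\,\omega(\sigma)+e^{-cN^{1/4}}\}.$$
Gronwall's inequality, applied from either end of $[0,1]$, proves the proposition. ∎

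We prove Lemma 3 for every $Y$ satisfying the hypotheses of the proposition. By Lemma 1 and (4.4), $Z_W$ is such a $Y$, with $D_2$ empty.

Part (a) is the case $g=1$, since the additive error is negligible beside $e^{-(\log N)^3}$. The upper bound in (b) follows by taking $f=f_a$. For the lower bound take
$$f(y)=\big[1+\exp\{-(\log N)^4(\langle y\rangle-\langle a+1/a\rangle)\}\big]^{-1}.$$
This is a test function, and $Ef(\zeta)\ge\frac12P(|\zeta|>a+1/a)\ge cq(a)$. For $|y|\le a$,
$$f(y)\le e^{-(\log N)^4/(2a)}\le e^{-(\log N)^3/4},$$
which is negligible beside $q(a)$. So part (a) gives $P(|Y|>a)\ge cq(a)$. ∎

PROOF OF LEMMA 4. Let $g=f_a(Z_W)$ and $\Delta=\max_i|Z_{W^i}-Z_W|$. The function $\log f_a$ is $3a$-Lipschitz. So if some $|Z_{W^i}|$ exceeds $a$, then $g\ge\frac12e^{-3a\Delta}$. By Lemma 3(a),
$$P\big(\max_i|Z_{W^i}|>a\big)\le2E[ge^{3a\Delta}]\le Cq(a)\,E_ge^{3a\Delta}.$$
It remains to bound the last expectation.

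By (4.4), inequality (4.7) applies with $b=CaN^{-1/2}$. Every $D\subset W^k\setminus W$ has $|D|\le2N/a^2$, and so $b|D|\le C\sqrt{|D|}$. Thus, under $P_g$, $U_D$ has sub-Gaussian norm at most $C\sqrt{|D|}$, and $U_W$ has sub-Gaussian norm at most $Ca\sqrt N$.

List the $\ell\le2N/a^2$ sites of $W^k\setminus W$ in an order compatible with the windows. Each initial segment is a union of dyadic intervals, at most one from each generation. The maximum of $|U_D|$ over the intervals $D$ of generation $j$ has sub-Gaussian norm at most $C\sqrt{(j+1)2^{-j}\ell}$. Summing over $j$ shows that $\max_i|U_{W^i\setminus W}|$ has norm at most $C\sqrt N/a$.

By (4.5), with $h\le2/a^2$, the sub-Gaussian norm of $a\Delta$ is at most $C$. Hence $E_ge^{3a\Delta}\le C$. ∎

PROOF OF LEMMA 5. (a) Apply the proposition in the window $W'$, with $Y=Z_{W'}$, test function $f'$ and weight $g=f(Z_W)$. By (4.4),
$$\delta_s\log g\le CLN^{-1/2}\le C,\qquad\kappa\le CL\sqrt{N/N'}.$$
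Lemma 3(a) gives $Eg\le2Ef(\zeta)$. The additive error is absorbed because $Ef(\zeta)Ef'(\zeta)\ge e^{-2(\log N')^3}$.

(b) If $h<a^{-2}$, the claim follows from Lemma 3(b). Otherwise $D=W'\setminus W$ has at least $N/(\log N)^2$ sites. By Lemma 1, the event $\mathcal G$ that $W$, $W'$ and $D$ are all regular fails with probability at most $Ce^{-cN^{1/4}}$. This is negligible beside $q(a)e^{-a^2}$.

Put $M=M_W$ and $M'=(N/N')^{1/2}M_{W'}$, so that $|M'-M|\le Ch$ by (4.5). Consider
$$Y_\pm=\tfrac12(Z_{W'}\pm Z_W)=N^{-1/2}\{\tfrac12(M'\pm M)U_W+\tfrac12M'U_D\}.$$
Let $\mathcal K_\pm$ be formed from these coefficients as in the proposition, with $D_1=W$, $D_2=D$ and the normalization $N^{-1}$. The expression is quadratic in the coefficients. On $\mathcal G$ it equals $I$ for both $Z_W$ and $Z_{W'}$, so the parallelogram identity gives $\mathcal K_++\mathcal K_-=I$ there.

Since $|V_{W,D}|\le ChN$ by (4.3),
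$$\mathcal K_-=\frac1{4N}M'V_DM'^\top+O(h^2).$$
On $\mathcal G$ we have $c_*hNI\le V_D\le ChNI$ and $cI\le M'M'^\top\le CI$. For $h_0$ small there is therefore a constant $c_5\in(0,1/4)$, unchanged when $h_0$ is decreased, such that
$$\tfrac12I\le\mathcal K_+\le(1-2c_5h)I\quad\text{on }\mathcal G.$$

Extend the inverse square root from $\{\frac12I\le\mathcal K\le I\}$ to a bounded Lipschitz matrix function $\psi$, and put $Y=\psi(\mathcal K_+)Y_+$. By (4.3) and (4.4), $\delta_s\mathcal K_+\le C/N$. Hence $Y$ satisfies the hypotheses of the proposition in the window $W'$, once the factor $(N'/N)^{1/2}$ is absorbed in its coefficients. On $\mathcal G$,
$$\tfrac12(|Z_W|^2+|Z_{W'}|^2)=|Y_+|^2+|Y_-|^2\le(1-2c_5h)|Y|^2+|Y_-|^2.$$
So if $\mathcal G$ occurs and both $|Z_W|$ and $|Z_{W'}|$ exceed $a$, then
$$|Y|^2>(1+c_5h)a^2\qquad\text{or}\qquad|Y_-|^2>c_5ha^2.$$

By Lemma 3(b), which was proved for $Y$, the first alternative has probability at most $Cq(a)e^{-c_5ha^2/2}$.

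For the second, take $g=f_a(Z_W)$ and a small constant $\varepsilon\in(0,1)$. By (4.7), outside an event of $P_g$-probability at most $Ce^{-c\varepsilon^2a^2}$,
$$|U_D|\le(Ch+\varepsilon\sqrt h)\,a\sqrt N,\qquad|U_W|\le Ca\sqrt N.$$
When these hold, (4.5) gives $|Y_-|\le C(h+\varepsilon\sqrt h)a$. This is at most $a\sqrt{c_5h}$ if $\varepsilon$ and $h_0$ are small enough. Therefore
$$P(|Z_W|>a,\ |Y_-|^2>c_5ha^2)\le2\,Eg\cdot P_g(|Y_-|^2>c_5ha^2)\le Cq(a)e^{-ca^2}.$$
Since $h\le1$, the bounds for the two alternatives and for the complement of $\mathcal G$ add up to at most $Cq(a)e^{-cha^2}$. ∎
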